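# NEARLY TIGHT LP-ORACLE BOUNDS FOR APPROXIMATE BILINEAR PROGRAMMING OVER POLYTOPES WITH FEW VERTICES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We ask how many linear programs must be solved in order to solve one bilinear program to a given accuracy. The problem is the following.

PROBLEM BLP$(d,N,\varepsilon)$. Let $X,Y\subset\mathbb R^d$ be nonempty polytopes with at most $N$ vertices each, and let

$$F(x,y)=a^{\mathrm T}x+b^{\mathrm T}y+y^{\mathrm T}Qx. \tag{1.1}$$

Find an *$\varepsilon$-optimal point*, i.e. a point $(x,y)\in X\times Y$ with

$$F(x,y)\ge F_{\max}-\varepsilon(F_{\max}-F_{\min}), \tag{1.2}$$

where $F_{\max}$ and $F_{\min}$ are the extreme values of $F$ on $X\times Y$.

Czochralska [5] doubted the claim of Altman [1] that linear programming alone suffices for bilinear programs. Her algorithm first applies tests that are linear programs over $X$ or $Y$. When they are inconclusive, it ranks the vertices of $X$ and solves a linear program for each vertex visited. Given the list of vertices, $N$ linear programs find the optimum. We determine how far one can get with the linear programs alone.

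An *LP call* maximizes a linear function of $x$, $y$ and any auxiliary variables, subject to $x\in X$, $y\in Y$ and any finite system of further linear constraints. Cuts, branching constraints and linear envelopes of $F$ are therefore allowed. A *solver* returns an optimal solution or reports infeasibility or unboundedness.

A *method* knows $F,d,N,\varepsilon$ and learns about $X$ and $Y$ only through LP calls. It may be adaptive and randomized. For every instance and every solver it must find an $\varepsilon$-optimal point with probability at least $2/3$. Data are real, and all other computation is free. Let $L(d,N,\varepsilon)$ be the least worst-case number of calls of such a method.

THEOREM 1. *There are absolute constants $c_1,c_2,d_0>0$ with the following property. Let $d\ge d_0$, $N\ge 2d$ and $0\le\varepsilon\le1/2$. Put $p=\min\{d,\sqrt{d/\varepsilon}\}$, with $p=d$ for $\varepsilon=0$. Then*

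$$c_1\,\frac{p}{\ln d}\ \le\ \ln L(d,N,\varepsilon)\ \le\ c_2\,p\,\ln^2N. \tag{1.3}$$

*The upper bound is attained by a deterministic method.*

For $N$ polynomial in $d$, this determines $\ln L$ up to logarithmic factors throughout $0\le\varepsilon\le1/2$. A fixed positive error costs $\exp(d^{1/2+o(1)})$ calls. Error $1/d$ already costs $\exp(d^{1+o(1)})$ calls, as does exact optimization.

The theorem concerns LP calls only. The lower bound does not cover algorithms that read the constraints of $X$ and $Y$, as vertex ranking does. The upper bound is not a bound on running time.

The closest earlier results known to us are these. A polytope can be reconstructed from $N^{O(d)}$ linear programs (see [8]). Oracle lower bounds for maximizing a norm are given in [4], without a restriction on the number of vertices. The concentration argument of Figiel, Lindenstrauss and Milman [9] can be adapted to give $\exp(c\sqrt d)$ calls (Example 1), but this does not grow as $\varepsilon$ decreases. We know of no earlier upper bound subexponential in $d$, and of no earlier lower bound with the dependence on $\varepsilon$ in (1.3).

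Section 2 describes what an LP call can reveal. Sections 3 and 4 prove the upper bound. Section 5 constructs a real analogue of the quantum Tanner codes of Leverrier and Zémor [15], and Section 6 derives the lower bound from it. Section 7 gives two examples.

Throughout, $\|\cdot\|$ is the Euclidean (for matrices, Frobenius) norm, $x_T$ is the restriction of $x$ to $T$, and $\operatorname{row}H$ is the row space of $H$.

**2. General properties of LP calls.** The reply to a call depends on only two valid inequalities.

PROPOSITION 1. *Consider a correct reply to an LP call for polytopes $X_0,Y_0$. There are one linear inequality valid on $X_0$ and one valid on $Y_0$ such that the reply stays correct for all polytopes $X\supset X_0$, $Y\supset Y_0$ satisfying them.*

Proof. An unbounded program stays unbounded when the sets grow. In the other cases, duality derives the optimal bound, or the inequality $0\le-1$, as a nonnegative combination of the constraints. Sum the terms coming from $X_0$ into one inequality and those coming from $Y_0$ into another. If these hold on $X$ and $Y$, the same derivation applies, and the returned solution, if any, is still feasible. ∎

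Call a random point *$\delta$-concealed by $X_0$* if it violates each fixed linear inequality valid on $X_0$ with probability at most $\delta$.

PROPOSITION 2. *Let $z$ and $z'$ be random points, possibly dependent, that are $\delta$-concealed by $X_0$ and $Y_0$, respectively. Put $X=\operatorname{conv}(X_0\cup\{z\})$ and $Y=\operatorname{conv}(Y_0\cup\{z'\})$. Suppose that, with probability at least $1/2$, every $\varepsilon$-optimal point of $X\times Y$ has value greater than $F_0=\max_{X_0\times Y_0}F$. Then a method that works on $(X_0,Y_0)$ and on all these pairs $(X,Y)$ needs at least $1/(12\delta)$ calls.*

Proof. Condition on the stated event. The points are then $2\delta$-concealed. Run a method with at most $T$ calls on $(X_0,Y_0)$, using a fixed solver, and collect the at most $2T$ inequalities of Proposition 1. By averaging, some value of $(z,z')$ violates one of them with probability at most $4T\delta$ over the random choices of the method.

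For this value, let the solver for $(X,Y)$ copy the first solver whenever the copied reply is correct. With the same random choices, the two runs differ with probability at most $4T\delta$. The first run outputs a point of value at most $F_0$ with probability at least $2/3$. The second outputs a point of larger value with probability at least $2/3$. Hence $4T\delta\ge1/3$. ∎

**3. Theoretical foundations of the upper bound.** We show that two known polytopes can be relaxed to polyhedra with few inequalities while the maximum of $F$ grows little.

We use the following consequence of Barvinok's theorem [3, Theorem 1.1]. If $K^r\ge6\binom{d+r}{r}^{1/2}$, then every origin-symmetric convex body $Z$ of dimension at most $d$ contains a symmetric polytope $Z'$ with at most $8\binom{d+r}{r}$ vertices such that $Z\subset KZ'$.

PROPOSITION 3. *Let $P\subset\mathbb R^d$ be a nonempty polytope, let $r\in\{1,\dots,d\}$, and put $K=14\sqrt{d/r}$. There is a system of at most $2d+8\binom{d+r}{r}$ inequalities, valid on $P$, all of whose solutions lie in $P+K(P-P)$.*

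Proof. Since $\binom{d+r}{r}\le(2ed/r)^r$ and $6\sqrt{2e}<14$, the condition on $K$ holds. Apply the theorem to the polar of $P-P$ within its linear span, and take polars again. This gives a polytope $P'$ with at most $8\binom{d+r}{r}$ facets and $P-P\subset P'\subset K(P-P)$. For any $x_0\in P$, take the inequalities describing $x_0+P'$, including at most $2d$ for its affine hull. If $P$ is a point, the latter suffice. ∎

The next proof is a multiplicative weights argument of the kind used in [11]. The step length is chosen so that the error is small where the function is small.

PROPOSITION 4. *Let $X_0,Y_0$ have at most $N\ge2$ vertices each. Let $G$ be affine in each argument, with $0\le G\le1$ on $X_0\times Y_0$. Let $\eta>0$ and $k=\lceil\eta^{-2}\ln N\rceil$. There are a set $\mathcal Y\subset Y_0$ of at most $(2N)^k$ points and a polyhedron $Y_1\supset Y_0$ with at most $(2N)^k$ inequalities such that for every $y\in Y_1$ some $\bar y\in\mathcal Y$ satisfies*

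$$|G(x,y)-G(x,\bar y)|\le2\eta\big(\sqrt{G(x,\bar y)}+\eta\big)\quad\text{for all }x\in X_0. \tag{3.1}$$

Proof. Consider words $\omega$ whose letters are pairs $(v,\pm)$, where $v$ is a vertex of $X_0$. We attach an affine function $\varphi_\omega$ to each word, starting with $0$ for the empty word. Put

$$Z_\omega=\sum_{v'}e^{\varphi_\omega(v')},\qquad y_\omega=Z_\omega^{-1}\sum_{v'}e^{\varphi_\omega(v')}v',$$

where $v'$ runs over the vertices of $Y_0$. Appending $(v,\pm)$ to $\omega$ adds $\lambda G(v,\cdot)$ to $\varphi_\omega$, where

$$\lambda=\pm\frac{\eta}{\sqrt g+\eta},\qquad g=G(v,y_\omega).$$

Since $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$, and $G^2\le G$ on $X_0\times Y_0$, this increases $\ln Z_\omega$ by at most $\lambda g+\lambda^2g\le\lambda g+\eta^2$.

Let $\mathcal Y$ consist of the points $y_\omega$ for words of length less than $k$. Define $Y_1$ by the inequalities $\varphi_\omega(y)\le\ln Z_\omega$ for words of length $k$. They are valid on $Y_0$.

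Suppose that no $\bar y\in\mathcal Y$ satisfies (3.1) for a given $y$. The left side of (3.1) is convex in $x$ and the right side is concave, so each failure occurs at a vertex. Thus every word of length less than $k$ can be extended by a letter with $\lambda(G(v,y)-g)>2\eta^2$. Such a letter increases $\varphi_\omega(y)-\ln Z_\omega$ by more than $\eta^2$. This quantity is initially at least $-\ln N$, so it is positive after $k$ steps. Hence $y\notin Y_1$. ∎

THEOREM 2. *Let $N\ge d\ge2$ and $1/d\le\varepsilon\le1/2$. Let $X_0,Y_0\subset\mathbb R^d$ have at most $N$ vertices each, and let $F$ have range $[F_0-\Omega,F_0]$ on $X_0\times Y_0$. There are polyhedra $X_1\supset X_0$ and $Y_1\supset Y_0$, given by $\exp(O(\sqrt{d/\varepsilon}\,\ln^2N))$ inequalities, such that $F\le F_0+\varepsilon\Omega$ on $X_1\times Y_1$.*

Proof. If $\Omega=0$, take the affine hulls. Otherwise put

$$G=\frac{F_0-F}{\Omega},\qquad r=\lceil\sqrt{d/\varepsilon}\,\rceil,\qquad K=14\sqrt{d/r},\qquad\eta^2=\frac{\varepsilon}{73K^2}.$$

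Take $\mathcal Y$ and $Y_1$ from Proposition 4. Call the numbers $2^i\eta^2$, $0\le i\le\lceil\log_2\eta^{-2}\rceil$, *levels*. The polyhedron $X_1$ is defined by the following inequalities, for every $\bar y\in\mathcal Y$.

(i) The value $G(x,\bar y)$ lies between its minimum and its maximum on $X_0$.

(ii) For each level $\sigma$ for which $P=\{x\in X_0\mid G(x,\bar y)\le\sigma\}$ is nonempty, take the system of Proposition 3 for $P$. By duality, each of its inequalities is the sum of an inequality valid on $X_0$ and a nonnegative multiple of $G(x,\bar y)\le\sigma$. Include the first summand.

We have $k=O(\sqrt{d/\varepsilon}\,\ln N)$ and $\ln\binom{d+r}{r}=O(r\ln d)$, and there are $O(\ln d)$ levels. The number of inequalities is therefore as stated.

Let $(x,y)\in X_1\times Y_1$. Choose $\bar y$ satisfying (3.1), and let $\sigma$ be the least level with $G(x,\bar y)\le\sigma$. By (i), this level exists, its set $P$ is nonempty, and $G(x,\bar y)\ge(\sigma-\eta^2)/2$. By (ii), $x\in P+K(P-P)$.

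By (3.1), the affine function $G(\cdot,y)-G(\cdot,\bar y)$ has modulus at most $4\eta\sqrt\sigma$ on $P$. Its modulus at $x$ is thus at most $4(1+2K)\eta\sqrt\sigma\le12K\eta\sqrt\sigma$. Consequently

$$G(x,y)\ge\frac\sigma2-12K\eta\sqrt\sigma-\frac{\eta^2}2\ge-72K^2\eta^2-\frac{\eta^2}2\ge-\varepsilon.\qquad∎$$

**4. An algorithm for problem BLP$(d,N,\varepsilon)$.** A vertex of $X$ or $Y$ maximizing a given linear function can be found with $d+1$ calls, by breaking ties lexicographically.

Step 1. Find one vertex of $X$ and one vertex of $Y$.

Step 2. Let $X_0,Y_0$ be the convex hulls of the vertices found so far. If $\varepsilon\ge1/d$, take $X_1,Y_1$ from Theorem 2. Otherwise take $X_1=X_0$ and $Y_1=Y_0$, each described by at most $N^d+2d$ inequalities.

Step 3. With one call per inequality, test whether $X\subset X_1$ and $Y\subset Y_1$.

(a) If so, output a pair of known vertices with the largest value of $F$.

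(b) If not, find a vertex maximizing the violation of a violated inequality, and return to Step 2.

Remark 1. In case (a) we have $F_{\max}\le F_0+\varepsilon\Omega$ and $\Omega\le F_{\max}-F_{\min}$, so the output satisfies (1.2). In case (b) the vertex is new, so there are at most $2N$ rounds. This proves the upper bound in Theorem 1.

**5. Theoretical foundations of the lower bound.** We need two sparse real matrices with orthogonal row spaces and an $\ell_1$ stability property (Theorem 3).

The construction is that of quantum Tanner codes [15], [16], which followed the work of Panteleev and Kalachev [18]. Over finite fields, with Hamming weight as the norm, analogues of Proposition 6 are proved in [7] and [14], and an analogue of Theorem 3 in [13]. Real Tanner codes were used for $\ell_1$ estimates in [10]. Hamming weight does not control the size of real coefficients, so we give a full proof. It uses matrices in place of single symbols, and it treats the vertices of a graph in a fixed order in place of minimizing a weight.

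Let $S$ be a set of $\Delta$ labels, with $\Delta$ large, and put

$$B=3\Delta^2,\qquad t=\lceil\Delta^{4/5}\rceil,\qquad E=(\mathbb R^B)^S.$$

A vector of $E$ consists of $\Delta$ *blocks*. A matrix $x\in E\otimes E$ is an $S\times S$ array of *cells* $x_{ab}$, each of size $B\times B$. A *line* is a row or a column of cells. For subspaces $U,V\subset E$ put $U\boxplus V=U\otimes E+E\otimes V$. Here $U\otimes E$ consists of the matrices whose scalar columns lie in $U$, and $E\otimes V$ of those whose scalar rows lie in $V$.

PROPOSITION 5. *For large $\Delta$ there are $U,V\subset E$, of dimensions $\Delta^3$ and $2\Delta^3$, such that the following holds for $(U,V)$ and also for $(U^\perp,V^\perp)$. If $I,J\subset S$ have at most $3t$ elements each, and $T\subset I^c\times J^c$ has at most $3t$ cells in every line, then*

$$\|x_T\|\le256\,\|x_{(I^c\times J^c)\setminus T}\|\quad\text{for all }x\in U\boxplus V. \tag{5.1}$$

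Proof. Choose $U$ and $V$ independently and uniformly. Fix $I,J$ and a nonempty $T$. Let $U',V'$ be the restrictions of $U,V$ to the blocks outside $I,J$. They are independent uniform subspaces of codimension at least $\Delta^3-3tB\ge M=\lceil\Delta^3/2\rceil$.

We may therefore assume that $U'\subset\ker P_1$ and $V'\subset\ker P_2$, where $P_1,P_2$ are independent matrices with $M$ rows, at most $6M$ columns, and independent $N(0,1/M)$ entries. Each has operator norm at most $4$, except with probability $e^{-M/8}$ (see [6]).

We claim the following, for $x$ ranging over the matrices supported on $T$.

(∗) Let a fixed matrix $A$ have operator norm at most $4$ and satisfy $\|xA^{\mathrm T}\|\ge\|x\|/4$ for all $x$. Then, except with probability $e^{-M/32}$, we have $\|P_1xA^{\mathrm T}\|\ge\|xA^{\mathrm T}\|/4$ for all $x$.

Write the rows of $P_1$ as $g_i^{\mathrm T}/\sqrt M$. On the space of matrices $y=xA^{\mathrm T}$ define the quadratic form $f_i(y)=\|g_i^{\mathrm T}y\|^2$ if every block of $g_i$ has squared norm at most $2B$, and put $f_i=0$ otherwise. By symmetry, $\mathbb Ef_i(y)=\alpha\|y\|^2$ for a scalar $\alpha$. The truncation has probability at most $2\Delta/B$ by Chebyshev's inequality, so $\alpha\ge1/2$ for large $\Delta$. Each scalar column of $x$ meets at most $3t$ blocks, whence

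$$f_i(y)\le16\cdot6tB\,\|x\|^2\le1536\,tB\,\|y\|^2.$$

The matrix Chernoff inequality [20] concerns independent positive semidefinite matrices of order $n$ and norm at most $\beta$, whose expected sum has least eigenvalue $\mu$. It bounds by $ne^{-\mu/(8\beta)}$ the probability that the sum has an eigenvalue at most $\mu/2$. Here $n\le9\Delta^6$, $\mu\ge M/2$, and $\mu/\beta$ is of order at least $\Delta^{1/5}$. Hence $\min_{\|y\|=1}\|P_1y\|\ge1/2$ with probability at least $1/2$. This minimum is a $1$-Lipschitz function of $P_1$. By Gaussian concentration [6], it is below $1/4$ with probability at most $e^{-M/32}$. This proves (∗).

Apply (∗) first to the transposed matrices, with $P_2$ in place of $P_1$ and with $A$ the identity. Then apply it with $A=P_2$. Except with total probability $4e^{-M/32}$, we get the operator norm bounds and $\|P_1xP_2^{\mathrm T}\|\ge\|x\|/16$ for all $x$ supported on $T$.

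For $x\in U\boxplus V$, the restriction $x'$ to $I^c\times J^c$ satisfies $P_1x'P_2^{\mathrm T}=0$. Therefore

$$\|x_T\|/16\le\|P_1(x'-x_T)P_2^{\mathrm T}\|\le16\,\|x'-x_T\|,$$

which is (5.1). The same estimate applies to $(U^\perp,V^\perp)$. There are at most $2^{\Delta^2+2\Delta}$ triples $(I,J,T)$ and $M\ge\Delta^3/2$, so a union bound completes the proof. ∎

Applying (5.1) to matrices with one nonzero scalar row or column gives

$$\|u\|\le257\,\|u_{I^c}\|\quad\text{for }|I|\le3t\text{ and }u\in U\cup V\cup U^\perp\cup V^\perp. \tag{5.2}$$

PROPOSITION 6. *Let $x\in U\boxplus V$, let $|I_0|,|J_0|\le t$, and put $\mu=\sum_{a\notin I_0,\,b\notin J_0}\|x_{ab}\|$. Then $x=R+C$ with $R\in E\otimes V$, $C\in U\otimes E$ and*

$$\sum_{a\notin I_0}\|R_{\{a\}\times S}\|+\sum_{b\notin J_0}\|C_{S\times\{b\}}\|\le\tau\mu, \tag{5.3}$$

*where $\tau$ is an absolute constant times $\sqrt\Delta/t$. The same holds for $(U^\perp,V^\perp)$.*

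Proof. Put $\mu_a=\sum_{b\notin J_0}\|x_{ab}\|$. Let $I$ consist of $I_0$ and all $a$ with $\mu_a>\mu/t$. Define $J$ in the same way by columns. Then $|I|,|J|\le2t$.

Let $x'$ be the restriction of $x$ to $I^c\times J^c$, and let $T$ be the set of its cells of norm greater than $\mu/t^2$. Each line contains at most $t$ cells of $T$. The squared norms of the other cells of $x'$ sum to at most $\mu^2/t^2$. By (5.1), $\|x'\|\le257\mu/t$.

Let $U',V'$ be the restrictions of $U,V$ as before. Project the scalar columns of $x'$ orthogonally onto $U'$ to obtain $C'$, and put $R'=x'-C'$. The scalar rows of $R'$ lie in $V'$, and $\|R'\|,\|C'\|\le\|x'\|$.

The restriction of any decomposition $x=R+C$ differs from $x'=R'+C'$ by an element of $U'\otimes V'$, and this element extends to one of $U\otimes V$. So we can choose $R,C$ restricting to $R',C'$. By (5.2),

$$\|R_{I^c\times S}\|+\|C_{S\times J^c}\|=O(\mu/t).$$

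By the Cauchy–Schwarz inequality, the rows $a\notin I$ contribute $O(\sqrt\Delta\,\mu/t)$ to (5.3).

For $a\in I\setminus I_0$, enlarge $J$ by the positions of the $t$ largest cells of $x$ in $\{a\}\times J^c$. The remaining cells of this row have joint norm at most $\mu_a/\sqrt t$. Since $R=x-C$, (5.2) gives

$$\|R_{\{a\}\times S}\|\le257\big(\mu_a/\sqrt t+\|C_{\{a\}\times J^c}\|\big).$$

The sum over these $a$ is again $O(\sqrt\Delta\,\mu/t)$. Columns are treated in the same way. ∎

THEOREM 3. *There are constants $w,\kappa\ge1$ and $0<\gamma\le1$ such that, for every sufficiently large $m_0$, there are $m\in[m_0/2,m_0]$ and real $(4m/9)\times m$ matrices $H,H'$ with the following properties.*

(i) *All entries have modulus at most $1$, and each row and column has at most $w$ nonzero entries.*

(ii) $H'H^{\mathrm T}=0$.

(iii) *If $c\in\mathbb R^m$ has at most $\gamma m$ nonzero entries, then*

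$$\operatorname{dist}_{\ell_1}(c,\operatorname{row}H')\le\kappa\|Hc\|_1,\qquad\operatorname{dist}_{\ell_1}(c,\operatorname{row}H)\le\kappa\|H'c\|_1.$$

Proof. *The graph.* Put $k=6\sqrt\Delta$. Fix a large $\Delta$ such that $\Delta-1$ is a prime congruent to $1$ modulo $4$, and

$$k\le t,\qquad2\tau\sqrt k\le1/2,\qquad8\tau\le1.$$

This is possible because $\tau\sqrt k=O(\Delta^{-1/20})$.

By [17], for each large prime $\nu\equiv1\pmod{4(\Delta-1)}$ the group $\Gamma=\mathrm{PSL}_2(\mathbb F_\nu)$ has a symmetric generating set $S$ of size $\Delta$ whose Cayley graph has all eigenvalues but one of modulus at most $2\sqrt\Delta$. By the prime number theorem for progressions, the ratios of consecutive orders $|\Gamma|$ tend to $1$.

On the vertex set $\Gamma\times\{0,1\}^2$, join $(g,i0)$ to $(ag,i1)$ by a *row edge*, and $(g,0j)$ to $(gb,1j)$ by a *column edge*, for $a,b\in S$. Vertices of types $00$ and $11$ are *even*, and the others are *odd*. By the expander mixing lemma, a set $Z$ of at most $|\Gamma|/\sqrt\Delta$ vertices spans at most

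$$\frac{\Delta|Z|^2}{4|\Gamma|}+2\sqrt\Delta\,|Z|\le\frac k2\,|Z| \tag{5.4}$$

edges.

A *square* is a triple $(g,a,b)\in\Gamma\times S\times S$. Its corners are $(g,00)$, $(ag,01)$, $(gb,10)$ and $(agb,11)$. Each vertex lies in exactly one square with given labels $(a,b)$, so its squares form an $S\times S$ array. The squares containing a row edge form the same row in the arrays of both endpoints, and likewise for column edges.

*The matrices.* A vector $c\in\mathbb R^m$, where $m=|\Gamma|\Delta^2B^2$, assigns a cell to every square. Its restriction to the array of a vertex $v$ is a matrix $c|_v\in E\otimes E$.

The rows of $H$ are an orthonormal basis of $U^\perp\otimes V^\perp$, placed on the array of each odd vertex. The rows of $H'$ are an orthonormal basis of $U\otimes V$, placed on the array of each even vertex. Each matrix has $4m/9$ rows, and (i) holds with $w=2\Delta^2B^2$. An even and an odd array are disjoint or share exactly one line. On that line, orthogonality follows from $V\perp V^\perp$ or $U\perp U^\perp$. This gives (ii).

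We prove the first inequality of (iii), with $\gamma=1/(8\Delta^{5/2}B^2)$. The second follows by exchanging even with odd vertices and $(U,V)$ with $(U^\perp,V^\perp)$.

*An order of the vertices.* Let $c\ne0$, and let $Z_0$ be the set of corners of the squares on which $c$ is nonzero. Then $2|Z_0|\le|\Gamma|/\sqrt\Delta$. Starting from $Z_0$, repeatedly add a vertex with more than $k$ neighbours in the current set. By (5.4), this stops after fewer than $|Z_0|$ additions. Call the resulting set $Z$.

Again by (5.4), every nonempty subset of $Z$ has a vertex with at most $k$ neighbours in that subset. Order $Z$ by removing such vertices one at a time, and place all vertices outside $Z$ before those of $Z$. Then every vertex of the graph has at most $k$ later neighbours in $Z$.

*Edge values.* We give each edge $e$ a value $f_e$, which is a line of cells on the squares containing $e$. For a row edge its scalar rows lie in $V$, and for a column edge its scalar columns lie in $U$. Let $R_i\in\mathbb R^m$ be the sum of the values of the edges between types $i0$ and $i1$. Let $C_j$ be the sum for the edges between types $0j$ and $1j$.

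Each edge has exactly one odd endpoint $v$. Project $c|_v$ orthogonally onto $U\boxplus V$. Write the projection as $(R_0+C_1)|_v$ if $v$ has type $01$, and as $-(R_1+C_0)|_v$ if $v$ has type $10$. Use zero values when $c|_v=0$. Then

$$c=R_0+C_1+r'=-(R_1+C_0)+r'',\qquad\|r'\|_1+\|r''\|_1\le\Delta B\,\|Hc\|_1.$$

With $r=r''-r'$, this gives

$$R_0+R_1+C_0+C_1=r,\qquad c-(R_0+C_1)-r'\in\operatorname{row}H'. \tag{5.5}$$

A *move* at a vertex $v$ of type $ij$ adds an element of $U\otimes V$, placed on the array of $v$, to $R_i$ and subtracts it from $C_j$. It changes only the values of edges at $v$. It preserves (5.5), because $R_0+C_1$ is unchanged if $v$ is odd and changes by an element of $\operatorname{row}H'$ if $v$ is even.

Make one move at each $v\in Z$, in order. Apply Proposition 6 to $x^v=(R_i+C_j)|_v$, where $I_0,J_0$ label the edges from $v$ to later vertices. Two decompositions of $x^v$ differ by an element of $U\otimes V$, so a move achieves

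$$\sum_{u\text{ earlier neighbour of }v}\|f_{uv}\|\le\tau\sum_\sigma\|x^v_\sigma\|. \tag{5.6}$$

Here $\sigma$ runs over the squares at $v$ in which both neighbours of $v$ are earlier than $v$. Both sides involve only edges from $v$ to earlier vertices, so later moves preserve (5.6).

*Summation.* After all moves, put $\Phi=\sum_e\|f_e\|$. Every edge with a nonzero value has its later endpoint in $Z$. Hence the left sides of (5.6) sum to $\Phi$.

By (5.5), $x^v_\sigma$ equals $r_\sigma$ minus the cells of the two edges of $\sigma$ not containing $v$. Each of these edges has an endpoint $u$ that is an earlier neighbour of $v$. Given such an edge $e$ and its endpoint $u$, the vertex $v$ determines the square, and there are at most $k$ choices of $v$. By the Cauchy–Schwarz inequality, $e$ contributes at most $2\sqrt k\,\|f_e\|$ in all. Each square has four corners, so

$$\Phi\le\tau\big(2\sqrt k\,\Phi+4\|r\|_1\big)\le\tfrac12\Phi+\tfrac12\|r\|_1.$$

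Thus $\Phi\le\Delta B\|Hc\|_1$. Since $\|R_0+C_1\|_1\le\sqrt\Delta\,B\Phi$, the second relation in (5.5) proves (iii). ∎

**6. Construction of hard problems.** Let $d$ be large and $1/d\le\varepsilon\le1/2$. With $w,\kappa,\gamma$ from Theorem 3, fix an integer constant $\rho\ge1$ so large that

$$\theta=\frac{\rho}{36\kappa w}\quad\text{satisfies}\quad\theta^2>3600\rho w. \tag{6.1}$$

Take $m,H,H'$ for $m_0=d/(10\log_2d)$. Let $n$ be the power of $2$ with $2m\le n<4m$, and let $s$ be the least power of $2$ with $s^2\ge\varepsilon d$. Put

$$D=2\log_2n,\qquad\ell=\frac{Dn}s,\qquad q=\frac n{128s}.$$

Then $Dn\le0.8d$ and $n\ln n\le d$. Moreover, $q$ is an integer of order $\sqrt{d/\varepsilon}/\ln d$.

Let $a_1,\dots,a_n\in\mathbb R^m$ be the $m$ unit vectors and the rows of $\rho H$, padded with zero vectors. Define $b_1,\dots,b_n$ in the same way from $\rho H'$. By (i) and (ii) of Theorem 3,

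$$\text{all row and column sums of }\big(|a_i^{\mathrm T}b_j|\big)\text{ are at most }2\rho w. \tag{6.2}$$

Orthogonality makes this bound linear in $\rho$, while the concealed points below will gain an amount quadratic in $\rho$.

For $y\in\mathbb R^n$ put

$$\|y\|_*=\max\{\lambda^{\mathrm T}y\mid\|\lambda\|_\infty\le1,\ \|\lambda\|^2\le q\}.$$

The moduli of any $q$ entries of $y$ sum to at most $\|y\|_*$. A *bucket system* is the family of the $\ell$ parts, counted with multiplicity, of $D$ partitions of $\{1,\dots,n\}$ into sets of size $s$.

PROPOSITION 7. *For large $d$ there are bucket systems $\mathcal B,\mathcal B'$ such that*

$$W_{\beta\beta'}:=\sum_{i\in\beta,\,j\in\beta'}|a_i^{\mathrm T}b_j|\ \le\ W:=2\rho w\Big(\frac{2s^2}n+5\ln n\Big) \tag{6.3}$$

*for all $\beta\in\mathcal B$ and $\beta'\in\mathcal B'$, and each system satisfies*

$$\sum_\beta\|y_\beta\|\ge\frac D3\,\|y\|_*\quad\text{for all }y\in\mathbb R^n. \tag{6.4}$$

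Proof. Choose all partitions independently and uniformly. Exponential moments of a sample sum without replacement are at most those with replacement [12, Theorem 4]. Conditioning on $\beta$ and using (6.2), we get

$$\mathbb E\exp\big(W_{\beta\beta'}/(2\rho w)\big)\le(1+2s/n)^s\le e^{2s^2/n}.$$

So (6.3) fails for a given pair with probability at most $n^{-5}$. There are at most $(Dn)^2$ pairs.

Next fix a set $T$ of $r\le q$ indices, and reveal their buckets one at a time in each partition. Each of the $Dr$ steps repeats a bucket with conditional probability at most $rs/(n-r)\le1/64$. Thus $T$ meets fewer than $Dr/2$ buckets with probability at most $2^{Dr}64^{-Dr/2}=n^{-4r}$. By a union bound, we can fix systems in which (6.3) holds and every such $T$ meets at least $D|T|/2$ buckets.

Let $\|\lambda\|_\infty\le1$ and $\|\lambda\|^2\le q$. Sort the indices by decreasing $|\lambda_i|$ and cut them into groups of $q$. By Hall's theorem, each index can be assigned to $D/2$ buckets containing it, with no bucket used twice within a group.

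Each $\lambda_i^2$ outside the first group is at most the average over the preceding group. So the squares assigned to one bucket sum to at most $1+\|\lambda\|^2/q\le2$. Hence $(D/2)\lambda^{\mathrm T}y\le\sqrt2\sum_\beta\|y_\beta\|$, which gives (6.4). ∎

PROPOSITION 8. *For large $m$ there is a random vector $u\in\ker H\cap\ker H'$ with $\|u\|_\infty\le3$, $\|u\|^2\ge m/18$ and*

$$\Pr\big(c^{\mathrm T}u>\xi\|c\|\big)\le2e^{-\xi^2/2}\quad\text{for all }c\in\mathbb R^m,\ \xi>0. \tag{6.5}$$

Proof. The subspace has dimension at least $m/9$. Let $g$ be its standard Gaussian vector, and let $A$ be the event $\|g\|_\infty\le3$. By Šidák's inequality [19], $\Pr(A)\ge\prod_i\Pr(|g_i|\le3)\ge0.997^m$. The chi-square tail bound gives $\Pr(\|g\|^2<m/18)\le e^{-m/144}\le\Pr(A)/2$.

A translation does not increase the Gaussian measure of a symmetric convex set [2]. Completing the square therefore gives $\mathbb E(e^{c^{\mathrm T}g}1_A)\le e^{\|c\|^2/2}\Pr(A)$.

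Let $u$ be $g$ conditioned on $A$ and on $\|g\|^2\ge m/18$. Then $\mathbb Ee^{c^{\mathrm T}u}\le2e^{\|c\|^2/2}$, and Markov's inequality gives (6.5). ∎

We now define the problem. Let $e_\beta$ denote the unit vectors of $\mathbb R^\ell$. Let $X_0\subset\mathbb R^\ell\times\mathbb R^m$ be the convex hull of the points

$$\Big(e_\beta,\ \pm\sum_{i\in\beta}\chi_ia_i\Big),$$

where $\beta\in\mathcal B$ and $\chi$ runs over the rows of a Hadamard matrix of order $s$ with columns indexed by $\beta$. Define $Y_0$ in the same way from $\mathcal B'$ and the $b_j$. Put

$$F\big((\lambda,x),(\mu,y)\big)=x^{\mathrm T}y-\sum_{\beta,\beta'}W_{\beta\beta'}\lambda_\beta\mu_{\beta'},\qquad z=\frac1\ell\,(\mathbf 1,\ \theta Du).$$

Since $\ell+m\le d$, we regard these objects as lying in $\mathbb R^d$. Each polytope has at most $2Dn\le2d-1$ vertices. Evaluation at the generating points shows that

$$-2W\le F\le0\quad\text{on }X_0\times Y_0. \tag{6.6}$$

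On the other hand, $D/\ell=s/n$, so (6.2) and Proposition 8 give

$$F(z,z)=\frac{s^2}{n^2}\Big(\theta^2\|u\|^2-\sum_{i,j}|a_i^{\mathrm T}b_j|\Big)\ge\frac{s^2}n\Big(\frac{\theta^2}{72}-2\rho w\Big)>0. \tag{6.7}$$

PROPOSITION 9. *For large $d$, the point $z$ is $\delta$-concealed by $X_0$ and by $Y_0$, where*

$$\delta=2\exp\Big(-\frac{q_0}{72\theta^2}\Big),\qquad q_0=\Big\lfloor\frac{\gamma q}{w^{2\rho+1}}\Big\rfloor.$$

Proof. By symmetry it suffices to treat $X_0$. Both $X_0$ and $z$ lie in the hyperplane $\sum_\beta\lambda_\beta=1$. There an inequality valid on $X_0$ can be written as $c^{\mathrm T}x\le\sum_\beta\alpha_\beta\lambda_\beta$.

Put $y=(a_i^{\mathrm T}c)_i$ and $K=\|y\|_*$. The entries of $y$ are those of $c$, those of $\rho Hc$, and zeros. Validity and the orthogonality of the Hadamard rows give $\alpha_\beta\ge\max_\chi|\chi^{\mathrm T}y_\beta|\ge\|y_\beta\|$. By (6.4), if $z$ violates the inequality, then

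$$c^{\mathrm T}u>\frac K{3\theta}. \tag{6.8}$$

We split $c$ into a sparse part, controlled by Theorem 3, and a part of small norm, controlled by (6.5).

Let $T_0$ index the $q_0$ entries of $c$ of largest modulus. Obtain $T_{r+1}$ from $T_r$ by adding the supports of all rows of $H$ that meet $T_r$. Then $|T_{r+1}|\le w^2|T_r|$, so $w|T_\rho|\le\gamma q$. In particular, $|T_\rho|\le\gamma m$, at most $q$ rows meet $T_\rho$, and $\|c_{T_\rho}\|_1\le K$.

Choose $r\in\{1,\dots,\rho\}$ with $\|c_{T_r\setminus T_{r-1}}\|_1\le K/\rho$. Write $c=c'+c''$, where $c'$ agrees with $c$ on $T_r$ and vanishes elsewhere.

The rows of $H$ supported in $T_r$ act equally on $c'$ and $c$, so they contribute at most $K/\rho$ to $\|Hc'\|_1$. Every other row misses $T_{r-1}$, so those rows contribute at most $wK/\rho$. Since $u\perp\operatorname{row}H'$ and $\|u\|_\infty\le3$, Theorem 3 (iii) yields

$$|c'^{\mathrm T}u|\le3\kappa\cdot\frac{2wK}\rho=\frac K{6\theta}. \tag{6.9}$$

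The entries of $c''$ have modulus at most $K/q_0$. If $\|c''\|>K/\sqrt{q_0}$, then $\sqrt{q_0}\,c''/\|c''\|$, padded with zeros, would be admissible in the definition of $\|y\|_*$ and would give a value above $K$. Hence $\|c''\|\le K/\sqrt{q_0}$.

By (6.8) and (6.9), a violation implies $c''^{\mathrm T}u>\sqrt{q_0}\,\|c''\|/(6\theta)$. By (6.5), this has probability at most $\delta$. ∎

THEOREM 4. *For large $d$ and $1/d\le\varepsilon\le1/2$ we have $\ln L(d,2d,\varepsilon)\ge c_1\sqrt{d/\varepsilon}/\ln d$, where $c_1>0$ is an absolute constant.*

Proof. Put $X=\operatorname{conv}(X_0\cup\{z\})$ and $Y=\operatorname{conv}(Y_0\cup\{z\})$. Each has at most $2d$ vertices.

By (6.6), the inequality $F(\cdot,v)\ge-2W$ is valid on $X_0$ for every vertex $v$ of $Y_0$, and symmetrically. With probability at least $1-4d\delta\ge1/2$, the point $z$ satisfies all these inequalities. Together with (6.6) and (6.7), this gives $F_{\min}\ge-2W$ on $X\times Y$.

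Since $\varepsilon\le1/2$ and $\varepsilon\ln n\le\varepsilon d/n\le s^2/n$, we have $\varepsilon W\le12\rho ws^2/n$. By (6.7) and (6.1), every $\varepsilon$-optimal point then has value at least

$$(1-\varepsilon)F_{\max}+\varepsilon F_{\min}\ge\frac12F(z,z)-2\varepsilon W\ge\frac{s^2}n\Big(\frac{\theta^2}{144}-25\rho w\Big)>0.$$

As $F\le0$ on $X_0\times Y_0$, Proposition 2 gives $L(d,2d,\varepsilon)\ge1/(12\delta)$. Finally, $\theta$ is a constant and $q_0$ is of order $\sqrt{d/\varepsilon}/\ln d$. ∎

The number $L$ does not decrease when $N$ grows or $\varepsilon$ decreases. Hence Theorem 4 and Remark 1 prove Theorem 1.

Remark 2. The same construction shows that the exponent in Theorem 2 is optimal up to logarithmic factors when $N\ge2d$ is polynomial in $d$. If $X_1\supset X_0$ and $Y_1\supset Y_0$ have fewer than $1/\delta$ inequalities in all, then some value of $z$ lies in both. At that value $F(z,z)>4\varepsilon W$, whereas $F_0+\varepsilon\Omega\le2\varepsilon W$.

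**7. Examples.** In both examples $X_0$ is the unit ball of $\ell_1^d$, and $\sigma$ is uniform in $\{-1,1\}^d$. An inequality $c^{\mathrm T}x\le\alpha$ valid on $X_0$ has $\alpha\ge\|c\|/\sqrt d$. By Hoeffding's inequality [12], for $h>0$ and an orthogonal matrix $O$, the point $hO\sigma$ is $\delta$-concealed by $X_0$ with $\delta=\exp(-1/(2h^2d))$.

Example 1. At fixed accuracy the matrices of Section 5 are not needed. Let $d$ be a large power of $2$, let $Q$ be a Hadamard matrix, and take $Y_0=X_0$ and $F=y^{\mathrm T}Qx$. Then $|F|\le1$ on $X_0\times Y_0$. Put

$$z=2d^{-3/4}\sigma,\qquad z'=Qz/\sqrt d.$$

We have $F(z,z')=4$ and $\delta=e^{-\sqrt d/8}$. With probability at least $1-4d\delta$, adding these points keeps $F_{\min}=-1$. Every $\frac12$-optimal point then has value at least $3/2$. Proposition 2 gives

$$L(d,2d+1,1/2)\ge e^{\sqrt d/8}/12.$$

Example 2. The upper bound requires both polytopes to have few vertices. Take $Y_0=[-1,1]^d$, $F=x^{\mathrm T}y$, $z=4\sigma/d$ and $z'=\sigma$. Adding $z$ changes the range of $F$ from $[-1,1]$ to $[-4,4]$, so every $\frac14$-optimal point has value at least $2$. By Proposition 2, at least $e^{d/32}/12$ calls are needed, although $X$ has at most $2d+1$ vertices and $Y$ is a fixed cube.

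**References**

[1] M. Altman, *Bilinear programming*, Bull. Acad. Polon. Sci., Sér. Sci. Math. Astronom. Phys. 16 (1968), p. 741-746.

[2] T. W. Anderson, *The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities*, Proc. Amer. Math. Soc. 6 (1955), p. 170-176.

[3] A. Barvinok, *Thrifty approximations of convex bodies by polytopes*, Int. Math. Res. Not. (2014); arXiv:1206.3993.

[4] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits, *Deterministic and randomized polynomial-time approximation of radii*, Mathematika 48 (2001), p. 63-105.

[5] I. Czochralska, *Bilinear programming*, Zastos. Mat. 17 (1982), no. 3.

[6] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, Handbook of the Geometry of Banach Spaces, Vol. I, 2001, p. 317-366.

[7] I. Dinur, M.-H. Hsieh, T.-C. Lin and T. Vidick, *Good quantum LDPC codes with linear time decoders*, Proc. STOC 2023.

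[8] D. Dobkin, H. Edelsbrunner and C. K. Yap, *Probing convex polytopes*, Proc. STOC 1986.

[9] T. Figiel, J. Lindenstrauss and V. D. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math. 139 (1977), p. 53-94.

[10] V. Guruswami, J. R. Lee and A. Razborov, *Almost Euclidean subspaces of $\ell_1^N$ via expander codes*, Combinatorica 30 (2010), p. 47-68.

[11] M. Hardt and G. N. Rothblum, *A multiplicative weights mechanism for privacy-preserving data analysis*, Proc. FOCS 2010.

[12] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963), p. 13-30.

[13] M. Hopkins and T.-C. Lin, *Explicit lower bounds against $\Omega(n)$-rounds of sum-of-squares*, Proc. FOCS 2022.

[14] G. Kalachev and P. Panteleev, *Two-sided robustly testable codes*, arXiv:2206.09973.

[15] A. Leverrier and G. Zémor, *Quantum Tanner codes*, Proc. FOCS 2022.

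[16] — *Decoding quantum Tanner codes*, arXiv:2208.05537.

[17] A. Lubotzky, R. Phillips and P. Sarnak, *Ramanujan graphs*, Combinatorica 8 (1988), p. 261-277.

[18] P. Panteleev and G. Kalachev, *Asymptotically good quantum and locally testable classical LDPC codes*, Proc. STOC 2022.

[19] Z. Šidák, *Rectangular confidence regions for the means of multivariate normal distributions*, J. Amer. Statist. Assoc. 62 (1967), p. 626-633.

[20] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012), p. 389-434.

**SUMMARY**

A bilinear function is to be maximized, to within $\varepsilon\le1/2$ times its range, over two polytopes in $\mathbb R^d$. The polytopes have at most $N$ vertices each and are accessible only through a linear programming solver. For $N\ge2d$ polynomial in $d$, the logarithm of the worst-case number of calls is $\min\{d,\sqrt{d/\varepsilon}\}$, up to factors polylogarithmic in $d$. The upper bound is deterministic and counts solver calls only. The lower bound holds for randomized methods and rests on an $\ell_1$ inequality for a real analogue of quantum Tanner codes.
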